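# A simpler proof of the error guarantees of the β-frequent directions algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Frequent directions (FD) summarizes a stream of matrix rows in a sketch with $l$ rows. Francis and Raimond introduced a weighted variant, β-FD, and bounded its covariance and projection errors for every rank $k$ below the sum $g$ of its weights. The shortest earlier route to these bounds that we know needs two arguments, one for each error. In this paper, both bounds are obtained by making three substitutions in one identity, with the Eckart–Young theorem as the only cited result. The same proof replaces the denominator $g-k$ by the sum of the $l-k$ smallest weights, which is at least as large, and applies to all $k\le l-2$. An example shows that the resulting constants are optimal for β-FD when the input has at least $l+k$ columns and arbitrarily many rows.

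**Keywords** Matrix sketching · Streaming data · Frequent directions · β-FD · Low rank approximation

## 1 Introduction

When the rows of a matrix $A$ are too numerous to store, a small matrix $B$, called a sketch, can be maintained in its place. The covariance error of the sketch measures how well it preserves $\|Ax\|^2$ over unit vectors $x$. The projection error measures what is lost when $A$ is projected onto the top $k$ directions of $B$.

The FD algorithm of Liberty (2013) controls both errors (Ghashami and Phillips 2014). It makes room for new rows by subtracting the same amount from every squared singular value of the sketch. The β-FD algorithm of Francis and Raimond (2018) subtracts more from the smaller values. Their Theorem 1 bounds both errors of β-FD, and this work gives a simpler proof of it.

### 1.1 Overview of main contributions and scope

- We prove both parts of that theorem, with its constants and over its full range, from one identity. The usual separate argument for the projection error is replaced by the fact that a projection cannot increase the Frobenius norm.
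- With no further steps, the proof gives constants that are at least as good and covers every rank $k\le l-2$.
- We show that these constants are optimal for β-FD over streams of unbounded length with at least $l+k$ columns.

As in the original theorem, the algorithm is the basic β-FD in exact arithmetic. Its fast variant is not considered.

Section 2 fixes notation and reviews the earlier proofs, and Sect. 3 describes the approach and the algorithm. The whole proof is in Sect. 4. Section 5 gives the worst-case example and comparisons, and Sect. 6 concludes.

## 2 Preliminaries

This section collects the notation, the earlier analyses and the step in them that can be avoided.

### 2.1 Notations used

The input $A\in\mathbb R^{n\times d}$ has rows $a_1,\dots,a_n$, and the sketch has $l\ge2$ rows. We assume $d\ge l$, since appending zero columns changes none of the errors. Ranks $k$ are nonnegative integers. For a matrix $M$, we write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for its singular values, $M^\dagger$ for its pseudo-inverse, and $M_k$ for its singular value decomposition (SVD) truncated to $k$ terms.

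The matrix $M_k^\dagger M_k$ is the orthogonal projection onto the row space of $M_k$, and $M(I-M_k^\dagger M_k)=M-M_k$. We put $\pi_{B_k}(A)=AB_k^\dagger B_k$.

The theorem of Eckart and Young (1936) says that $M_k$ is a best approximation to $M$ of rank at most $k$. In particular, for every orthogonal projection $\Pi$ of rank at most $k$,

$$\|M(I-\Pi)\|_F^2\ \ge\ \|M-M_k\|_F^2=\sum_{j>k}\sigma_j(M)^2. \tag{1}$$

### 2.2 Related works

#### 2.2.1 Frequent directions and its parameterized variants

The standard analysis is due to Ghashami and Phillips (2014) and Ghashami et al. (2016), and parallels the analysis of frequent items by Berinde et al. (2009). It first establishes three properties of the sketch. One chain of inequalities then bounds the covariance error, and a second chain bounds the projection error. Ghashami et al. (2014) extended this analysis to α-FD, which shrinks only some of the singular values. Francis and Raimond (2018) verify the three properties for β-FD and refer to that paper for the two chains.

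#### 2.2.2 Liberty's short proof

The closest earlier work is Liberty (2022), which gives the simplest proof we know of the covariance bound for FD. It writes $A^TA-B^TB$ as the sum of the losses of the individual steps, and takes traces on the complement of the top $k$ directions of $A$. Both ideas are used here. That note does not treat unequal weights or the projection error.

#### 2.2.3 Projection-cost preserving sketches

Cohen et al. (2015, Lemmas 4 and 5) give a general route from a one-sided covariance bound to a projection bound. They compare the costs of a projection on $A$ and on $B$ up to an additive constant. Our Claims 2 and 3 are a comparison of this kind, obtained without first proving a covariance bound.

### 2.3 Limitations of previous works

In bounding the covariance error, both the standard proof and Liberty's proof replace by zero the mass of $B$ outside the top $k$ directions of $A$. The projection bound needs this mass, so a second argument has to be started. The standard one passes from $A$ to $B$ along the singular vectors of $B$, changes to the singular vectors of $A$, and passes back to $A$ by applying the covariance bound $k$ times.

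### 2.4 Overcoming the limitations

We keep the dropped term. By (1) it is at least $\|B-B_k\|_F^2$, which is exactly the contribution of the sketch to the projection error. One lower bound on $\|A-A_k\|_F^2$ then serves for both errors.

## 3 Proposed approach

### 3.1 Intuition

Each shrinking step splits the current matrix into a block that is kept and a block that is discarded. We do not know the singular vectors of a discarded block, but its squared singular values are the weights of the algorithm times a common factor. The proof needs only its spectral norm, its Frobenius norm and its distance from rank $k$. The singular values determine all three.

### 3.2 β-FD and its discarded blocks

For $\beta>0$, the weights of β-FD are

$$w_j=\frac{e^{(j-1)\beta/(l-1)}-1}{e^\beta-1},\qquad 0=w_1<w_2<\dots<w_l=1 .$$

Let

$$g=g(\beta,l)=\sum_{j=1}^{l}w_j,\qquad g_k=\sum_{j=1}^{l-k}w_j .$$

Then $g-k\le g_k\le g$, and $g_k>0$ exactly when $k\le l-2$.

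**Algorithm 1** β-FD (Francis and Raimond 2018)

Start with $B^{(0)}=0\in\mathbb R^{l\times d}$. For $i=1,\dots,n$:

1. Insert $a_i$ into a zero row of $B^{(i-1)}$ and call the result $C$.
2. If $C$ has a zero row, set $B^{(i)}=C$ and $\delta_i=0$.
3. Otherwise compute the SVD $C=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_l)V^T$, and set
$$\delta_i=\sigma_l^2,\qquad B^{(i)}=\mathrm{diag}\Big(\sqrt{\sigma_j^2-w_j\delta_i}\Big)V^T .$$

Return $B=B^{(n)}$.

In step 3 the radicands are nonnegative and the last one is zero, so a zero row is always available. We define the *discarded block* by

$$R_i=\mathrm{diag}\big(\sqrt{w_j\delta_i}\big)V^T$$

in step 3, and by $R_i=0$ in step 2. Since $V$ has orthonormal columns, in both cases

$$R_i\ \text{ has squared singular values }\ w_l\delta_i\ge\dots\ge w_1\delta_i. \tag{2}$$

## 4 Theoretical guarantees

Fix $k\le l-2$ and a unit vector $x\in\mathbb R^d$. Put $\Delta=\sum_i\delta_i$ and $\tau=\|B-B_k\|_F^2$.

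**Claim 1.** $0\le\|Ax\|^2-\|Bx\|^2\le\Delta$.

**Claim 2.** $\|A-\pi_{B_k}(A)\|_F^2\le\tau+g\Delta$.

**Claim 3.** $\|A-A_k\|_F^2\ge\tau+g_k\Delta$.

Each claim is one substitution in the following identity.

**Lemma 1** *For every matrix $X$ with $d$ rows,*

$$\|AX\|_F^2=\|BX\|_F^2+\sum_{i=1}^n\|R_iX\|_F^2 .$$

*Proof* In iteration $i$, both $B^{(i-1)T}B^{(i-1)}+a_i^Ta_i$ and $B^{(i)T}B^{(i)}+R_i^TR_i$ equal $C^TC$. Summing over $i$ gives $A^TA=B^TB+\sum_iR_i^TR_i$. Multiply by $X^T$ on the left and $X$ on the right, and take traces. □

*Proof of Claim 1* Take $X=x$. By (2), $0\le\|R_ix\|^2\le\delta_i$. □

*Proof of Claim 2* Take $X=I-B_k^\dagger B_k$. Then $\|BX\|_F^2=\tau$. As $X$ is an orthogonal projection, $\|R_iX\|_F^2\le\|R_i\|_F^2=g\delta_i$ by (2). □

*Proof of Claim 3* Take $X=I-A_k^\dagger A_k$ and apply (1) to every term on the right. This gives $\|BX\|_F^2\ge\tau$ and, by (2), $\|R_iX\|_F^2\ge g_k\delta_i$. □

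*Closed form of $g$.* With $\phi=e^{\beta/(l-1)}$, summing the geometric series gives

$$g=\frac{1}{e^\beta-1}\left(\frac{\phi e^\beta-1}{\phi-1}-l\right)=\frac{\phi(e^\beta-l)+l-1}{(\phi-1)(e^\beta-1)},$$

which is the expression in the original statement.

**Theorem 1** *Let $\beta>0$ and $l\ge2$, and let $B\in\mathbb R^{l\times d}$ be the β-FD sketch of $A\in\mathbb R^{n\times d}$. For every integer $0\le k\le l-2$ and every unit vector $x$,*

$$0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A-A_k\|_F^2}{g_k},\qquad \|A-\pi_{B_k}(A)\|_F^2\le\frac{g}{g_k}\,\|A-A_k\|_F^2. \tag{3}$$

*In particular, for every integer $0\le k<g$,*

$$0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A-A_k\|_F^2}{g-k},\qquad \|A-\pi_{B_k}(A)\|_F^2\le\frac{g}{g-k}\,\|A-A_k\|_F^2. \tag{4}$$

*Proof* Since $\tau\ge0$ and $0<g_k\le g$,

$$\Delta\le\frac{\tau+g_k\Delta}{g_k},\qquad \tau+g\Delta\le\frac{g}{g_k}(\tau+g_k\Delta).$$

The three claims now give (3). If $k<g$, then $g_k\ge g-k>0$, so (3) applies and implies (4). □

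The bounds (4) are Theorem 1 of Francis and Raimond (2018).

## 5 Worst-case inputs and comparisons

This section shows that the short proof loses nothing in the constants, and compares it with the earlier analyses. None of it is needed for Theorem 1.

### 5.1 Adversarial data

**Proposition 1** *Fix $\beta>0$, $l\ge2$, $0\le k\le l-2$ and $d\ge l+k$. Neither of the constants $1/g_k$ and $g/g_k$ in (3) can be replaced by a smaller one that is valid for all $n$ and all $A\in\mathbb R^{n\times d}$.*

*Proof* Let $e_1,\dots,e_d$ be the coordinate vectors, and put $c_j=2(l-j)$ and $m=2l(k+1)$. The stream has three phases:

1. the rows $\sqrt{c_j}\,e_j^T$ for $j=1,\dots,l-1$;
2. $N\ge1$ repetitions of the sequence $\sqrt{w_2}\,e_2^T,\dots,\sqrt{w_l}\,e_l^T$;
3. the rows $\sqrt m\,e_{l+1}^T,\dots,\sqrt m\,e_{l+k}^T$.

We follow the Gram matrix $B^{(i)T}B^{(i)}$. Nothing is discarded while $C$ has rank below $l$. After phase 1 the Gram matrix is therefore $\mathrm{diag}(c_1,\dots,c_l)$, padded with zeros.

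In a repetition of phase 2, the rank reaches $l$ only at the last row. The diagonal entries are then $c_j+w_j$, which decrease strictly to $c_l+w_l=1$. Hence $\delta_i=1$, and shrinking restores $\mathrm{diag}(c_1,\dots,c_l)$.

We show by induction that, after $t$ rows of phase 3, the Gram matrix has the block form $F\oplus G\oplus0$. Here $F$ is $l\times l$ with eigenvalues below $2l$, and $G$ is $t\times t$ with eigenvalues at least $m-2lt\ge2l$. This holds for $t=0$. The next row replaces $G$ by $G\oplus(m)$. At most $k<l$ eigenvalues are then as large as $2l$, so $\delta_i<2l$. The two blocks share no eigenvalue, so every eigenvector with a positive eigenvalue lies in one of them. Shrinking thus preserves the block form and lowers each eigenvalue by at most $\delta_i$, which completes the induction.

At the end, the row space of $B_k$ is spanned by $e_{l+1},\dots,e_{l+k}$, and $\|Be_l\|^2<2l$. The matrix $A^TA$ is diagonal, with entries $c_j+Nw_j$ for $j\le l$, followed by $k$ entries equal to $m$ and then zeros. Consequently

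$$\|Ae_l\|^2-\|Be_l\|^2\ge N-2l,\qquad \|A-\pi_{B_k}(A)\|_F^2\ge Ng .$$

Applying (1) with the projection onto $e_{l-k+1},\dots,e_l$ gives

$$\|A-A_k\|_F^2\le Ng_k+l(l-1)+km .$$

Letting $N\to\infty$ proves both assertions. □

### 5.2 Comparison with the earlier proofs

The shortest proof of (4) that we can assemble from earlier work adapts Liberty (2022) to unequal weights and appends the projection argument of Ghashami et al. (2016, Sect. 2.1). Table 1 compares it with Sect. 4.

**Table 1** Steps of the two proofs

| Step | Earlier arguments combined | Sect. 4 |
|---|---|---|
| Sum the losses of the iterations | Needed | Lemma 1 |
| Bound the loss in one direction | Needed | Claim 1 |
| Bound the loss outside the top directions of $A$ | Needed | Claim 3 |
| Use the optimality of $B_k$ | A separate step | The same use of (1) in Claim 3 |
| Pass from $A$ to $B$ for the subspace chosen by $B$ | Vector by vector | Claim 2 |
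| Convert residuals to captured mass and back | Needed | Not needed |
| Pass back from $B$ to $A$ along $k$ singular vectors | Needed | Not needed |
| Insert the covariance bound into the projection bound | Needed | Not needed |

Claims 1 and 3, with $\tau$ dropped, are Liberty's argument with weights. The simplification contributed here is to retain $\tau$ and match it with Claim 2.

### 5.3 Comparison with the original constants

The constants in (3) and (4) agree for $k\le1$ wherever both apply. For $2\le k<g$ those in (3) are strictly smaller, because $w_{l-1}<1$. Table 2 shows the difference at $\beta=28$, the value favored by Francis and Raimond, with $l=100$. Here $g\approx4.06$.

**Table 2** Projection error factors for $\beta=28$ and $l=100$, rounded

| $k$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Original factor $g/(g-k)$ | 1.33 | 1.97 | 3.83 | 68.5 | No bound |
| Optimal factor $g/g_k$ | 1.33 | 1.76 | 2.34 | 3.10 | 16.9 |

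## 6 Conclusion

The Gram matrix of the input is the sum of those of the β-FD sketch and the discarded blocks. Testing this identity on one unit vector and two projections proves both guarantees of Francis and Raimond, and neither guarantee has to be derived from the other. The same substitutions cover every $k\le l-2$. Their constants are optimal for the algorithm when $d\ge l+k$ and the stream length is unrestricted.
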